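# Exact Bias-Correction Thresholds for Gain-Ratio Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments suggest that a decision tree classifies better when the entropies in its split scoring function are estimated with less bias. Existing theory for this effect concerns a single split on a growing alphabet and gives no bound on classification error. We study the gain ratio, the scoring function of C4.5, with binary splits and a fixed number $K$ of classes. The maximum likelihood estimate (MLE) of an entropy from $m$ samples is increased by $b/m$, and we find two exact thresholds in $b$.

On a nonparametric family containing the logistic models, the pruned tree reaches excess risk $\epsilon$ with $\mathrm{poly}(1/\epsilon)$ samples if $b\ge\max_{1\le j\le K}j\log(K/j)$. For every smaller $b$, including the MLE, it needs $\exp(\Theta(1/\epsilon^2))$ samples, even with one attribute. With two attributes and arbitrary interaction between them, the pruned tree is consistent for all continuous models if and only if $b\ge\max\{\log K,(K-1)/2\}$. For $K\ge4$, this threshold is exactly the Miller–Madow correction.

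## 1 Introduction

A classification tree is grown by repeatedly choosing the split with the highest score. ID3 uses the information gain, and C4.5 divides it by the entropy of the split to obtain the gain ratio [1, 2]. Both scores must be estimated from the samples in a node, and the usual choice is the MLE, which underestimates entropy.

Nowozin [3] reported more accurate trees from a less biased estimator. Zhu, Jiao, Han and Weissman [4] compared thirteen estimators, including the minimax rate-optimal one of [5] (see also [6]). Their most significant improvement was for the gain ratio, and it came with smaller trees. They also proved that optimal estimation saves a logarithmic factor in samples when choosing between two attributes with growing alphabets. That theorem does not concern classification error, and it does not apply to binary splits with few classes, the setting of their experiments. It leaves open how much the estimator can change the accuracy of the tree, and which property of the estimator is responsible.

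Risk bounds for greedy trees mostly treat unnormalized plug-in scores, under additivity [7, 8] or a sufficient impurity decrease condition [9, 10]. Those scores are known to favor splits near the boundary of a node [11, 12, 13]. The gain ratio has the further problem of a small denominator at such splits, and practical remedies have been proposed [2, 14, 15]. We know of no earlier theorem relating the entropy estimator to the risk of the resulting tree.

### 1.1 Main contributions

1. We show that changing the entropy estimator by $O(1/m)$ changes the classification sample complexity of the gain-ratio tree from exponential to polynomial. We find the smallest correction that does so.

2. We find the smallest correction that makes the tree consistent in the plane with no structural assumption. For $K\ge4$, removing the whole first-order bias of the MLE suffices, and removing any smaller fraction of it does not.

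Both results include the critical value of $b$. The lower bounds hold for every pruning, even one chosen with knowledge of the distribution.

We analyze direct maximization of the gain ratio, as in Algorithm 1 of [4]. Quinlan's software has additional safeguards [2, 14], and our theorems make no claim about it.

## 2 Preliminaries

Notation: logarithms are natural, $h$ is the binary entropy, and $|\cdot|$ is the $\ell_1$ norm. Positive constants $c,C$ may change from line to line. We write $a\lesssim a'$ for $a\le Ca'$, and $a\asymp a'$ when both inequalities hold.

### 2.1 Decision tree learning

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ has a density and $Y\in\{1,\dots,K\}$, $K\ge2$. Let $\eta(x)$ be the vector of class probabilities at $x$. Write $R$ for misclassification risk, $R_n$ for training error, and $R^*$ for the Bayes risk.

Every node with more than one class is split at the attribute and threshold of highest score. Thresholds are midpoints between consecutive values in the node, and ties are broken arbitrarily. A *pruning* $T$ turns some nodes into leaves and labels its $|T|$ leaves by majority vote. Our upper bounds use the pruning
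$$\hat T\in\arg\min_T\ R_n(T)+A_0(|T|/n)^{1/3}.\tag{1}$$

Trees with $L$ leaves label $2n$ points in at most $(4dK)^L\binom{2n+L}{L}$ ways. By the Vapnik–Chervonenkis inequality [16], we can fix $A_0=A_0(d,K)$ so that, with probability at least $1-1/n$, every labeled tree with at most $n$ leaves satisfies
$$|R(T)-R_n(T)|\le A_0(|T|/n)^{1/3}.\tag{2}$$

### 2.2 Estimation of the split scoring function

Given $m$ labels with empirical distribution $\hat p$, we estimate their entropy by
$$\hat H_b=H(\hat p)+b/m,\qquad b\ge0.$$
The MLE is $b=0$. The Miller–Madow estimator with known alphabet size [17] is $b=(K-1)/2$. The entropy of the split is estimated in the same way, with an arbitrary constant $b'\ge0$.

Suppose a split separates $u$ of the $m$ points in a node, and let $G$ be $m$ times its plug-in information gain. The estimated gain ratio, which we call the *score*, is
$$\frac{G-b}{D(u)},\qquad D(u)=m\,h(u/m)+b'.\tag{3}$$

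## 3 Theoretical results

Define
$$b_K=\max_{j\in\{1,\dots,K\}}j\log\frac Kj,\qquad b_K^*=\max\Big\{b_K,\frac{K-1}2\Big\}.$$
We have $b_2=\log2$, $b_3=\log3$, and $b_K\le K/e<(K-1)/2$ for $K\ge4$. Hence $b_K^*=\max\{\log K,(K-1)/2\}$.

For a box $A$, let $\omega(A)=\sup_{x,x'\in A}|\eta(x)-\eta(x')|$. The family $\mathcal P_d(\lambda)$ consists of the distributions for which:

- the density of $X$ lies in $[\lambda,1/\lambda]$, and all class probabilities are at least $\lambda$;
- every box $A$ of positive volume has a split with true information gain at least $\lambda\,\omega(A)^2$.

The second condition is a sup-norm version of sufficient impurity decrease [9, 10].

For small $\lambda$, the family contains every multinomial logistic model with uniform $X$ and coefficients below a given bound. To see this, let $W_j\in\mathbb R^K$ be the coefficients of $x_j$, let $\Delta_j$ be their range, and let $w_j$ be the side lengths of $A$. Then $\omega(A)\lesssim\max_jw_j\Delta_j$, while $\partial_j\langle W_j,\eta\rangle=\mathrm{Var}_\eta(W_j)\gtrsim\Delta_j^2$. By Pinsker's inequality, halving side $j$ gains at least $c(w_j\Delta_j)^2$.

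**Theorem 1** *Fix $K,d,\lambda,b,b'$, and let $\mathcal E_n=\sup_{\mathcal P_d(\lambda)}(\mathbb ER(\hat T)-R^*)$.*

*(a) If $b\ge b_K$, then $\mathcal E_n\lesssim n^{-c}$ for some $c>0$.*

*(b) If $b<b_K$, then $\mathcal E_n\lesssim(\log n)^{-1/2}$. This order is attained for $d=1$. There is a sequence of logistic models with uniform $X$ and bounded coefficients under which, with probability tending to one, every pruning satisfies $R(T)-R^*\ge c(\log n)^{-1/2}$.*

We next drop the assumption that a single split can detect the signal. Let $\mathcal Q$ be the family of distributions on $[0,1]^2\times\{1,\dots,K\}$ for which $X$ has a continuous density and $\eta$ is continuous with positive entries.

**Theorem 2** *If $b\ge b_K^*$, then $R(\hat T)\to R^*$ in probability for every distribution in $\mathcal Q$. If $b<b_K^*$, there are a distribution in $\mathcal Q$ and $c>0$ such that, with probability tending to one, every pruning satisfies $R(T)\ge R^*+c$.*

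The proofs are in Appendices A–C.

## 4 Discussion

The denominator in (3) favors removing a few points from one end of a node. The tree can therefore use up its sample in tiny pieces, each labeled by noise. This peeling stops at an end only when no short prefix of the labels there has positive estimated gain. Such label sequences exist for every class distribution exactly when $b\ge b_K$.

The second threshold concerns how often long sequences of this kind occur. Under pure noise, $2G$ is approximately the squared norm of a $(K-1)$-dimensional random walk divided by time. The exit time of such a walk from a square-root boundary changes from finite to infinite mean at $2b=K-1$. In one dimension this goes back to Blackwell and Freedman [18] and Chow, Robbins and Teicher [19], whose use of Wald's identity we follow. The same transition governs Brownian slow points [20, 21].

The greedy split is not a stopping time, and the ends of a node compete with each other. Most of our work goes into showing that the classical transition still determines the outcome.

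The lower bound in Theorem 1 also holds for the jackknife, and for the Miller–Madow variant that counts only observed classes (Appendix B.2). Both remove the first-order bias, but both assign zero entropy to a single observation. Thus behavior on very small samples matters in addition to asymptotic bias.

## 5 Conclusion

For gain-ratio trees with a fixed number of classes, the entropy estimator decides between exponential and polynomial sample complexity, and between inconsistency and consistency. We have not determined the best exponent in Theorem 1(a), or whether $b\ge b_K^*$ suffices for consistency when $d\ge3$. Our positive results concern $\hat H_b$ and the pruning (1). They do not cover the polynomial approximation estimators of [5, 6] or reduced error pruning.

## A Label sequences that stop the peeling

Each of the $2d$ faces of a node has a *queue*: the labels of the node, read in order of distance from that face. A split removes a prefix of a queue, which we call a *piece*.

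Let $p$ be a probability vector with entries at least $\lambda$. Constants in this appendix are uniform over such $p$. For a count vector $N$, set
$$g(N)=\sum_yN_y\log\frac{N_y}{|N|p_y},\qquad r(N)=\frac{g(N)-b}{|N|},\qquad x(N)=N-|N|p,$$
and put $\|x\|^2=\sum_yx_y^2/p_y$. In a word, $N(t,e)$ counts letters $t+1,\dots,e$. We abbreviate $g(N(t,e))$ to $g(t,e)$, and likewise for $r$ and $x$.

The function $g$ is convex and homogeneous of degree one, hence subadditive, and $g(p)=0$. Moreover,
$$g(N)\asymp\frac{\|x\|^2}{|N|},\qquad 2g(N)=\frac{\|x\|^2}{|N|}\Big(1+O\Big(\frac{\|x\|}{|N|}\Big)\Big).\tag{4}$$

At a node with counts $M=m\hat p$, a piece $N$ has $G=g(N)+g(M-N)$, where $g$ is formed with $\hat p$. If $\hat p$ is bounded below and $u=|N|\le m/2$, then
$$G\asymp\frac{|N-u\hat p|^2}{u}\lesssim u,\qquad G=g(N)+O\Big(u|\hat p-p|+\frac{u^2}m\Big),\tag{5}$$
$$u\log(m/u)\le D(u)\le u\log(em/u)+b'.\tag{6}$$

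We use two consequences of convexity.

*Runs.* A best piece with positive score $\rho$ cannot end between two equal letters, because $G-b-\rho D$ is strictly convex along a run. This is the boundary point property of [22, 23]. For $b>0$ the same holds for a maximizer of $r$. Indeed, $g$ is strictly convex along the run unless the piece is pure, and in that case $r$ is strictly increasing.

*Hulls.* If $t\le e_1,\dots,e_k<e$ and $x(t,e)$ is in the convex hull of the $x(t,e_i)$, then
$$g(t,e)\le\max_i g(t,e_i).\tag{7}$$
This holds because $N(t,e)$ is a convex combination of the $N(t,e_i)$ plus a positive multiple of $p$.

**Lemma 1** *There is an infinite word, called the balanced word, all of whose prefixes satisfy $g\le b_K$ and $\|x\|\le C_0$.*

*Proof.* On $\{|N|=v\}$, minimizing $g$ amounts to minimizing the separable convex function $\sum_yN_y\log(N_y/p_y)$. Repeatedly adding the letter with the smallest increment therefore gives a minimizer at every length $v$.

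The fractional parts $f_y$ of $vp_y$ sum to an integer $j<K$. So $(f_y)$ is a convex combination of zero-one vectors with $j$ ones. This gives a random rounding $N$ of $vp$ with $|N|=v$ and $\mathbb EN=vp$.

The quantity $\mathbb Eg(N)$ is a sum of gaps between $z\log z$ and its chords on intervals $[k,k+1]$. Since the second derivative $1/z$ decreases, the $y$th gap is at most $f_y\log(1/f_y)$. For $k\ge1$ it is also at most $1/(8k)$. Hence the minimum of $g$ is at most $j\log(K/j)\le b_K$, and at most $C/v$. The second bound and (4) give $\|x\|\le C_0$. ∎

For the rest of this appendix assume $b\ge b_K$. Call a word *quiet* if all its prefixes have $g\le b$. Number the classes so that the balanced word does not begin with $K$. The *funnel* of scale $L$ is the word
$$1^{L_1}2^{L_2}\cdots K^{L_K},\qquad L_i=Q^{K-i}L.$$

**Lemma 2** *There are an integer $Q$ and $\theta\in(0,1)$ such that the following hold for all large $L$.*

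*(i) The convex hull of the values of $x$ along the funnel contains a ball of radius $cL$ around its final value.*

*(ii) Follow the funnel by a quiet word not beginning with $K$. Let $t,e$ be the start and end of one of its $K$ runs. Then $r(t,e)\ge c$, and every $e'>e$ satisfies*
$$g(t,e')\le g(t,e)-1\quad\text{or}\quad r(t,e')\le(1-\theta/4)\,r(t,e).$$

Balls are always taken in the space $\{\sum_yx_y=0\}$.

*Proof.* (i) Let $a_i$ be the value of $x$ on the single letter $i$, so that $\sum_ip_ia_i=0$. The first $K-1$ runs visit the vertices of the simplex
$$\Big\{\sum_{i<K}t_iL_ia_i:\ 1\ge t_1\ge\dots\ge t_{K-1}\ge0\Big\}.$$
The final value has $t_i=1-(p_i/p_K)Q^{i-K}$. For $Q\ge2/\lambda$, all the inequalities hold with a margin independent of $L$.

(ii) Consider run $i$, and put $\alpha=\log(1/p_i)\ge\lambda$ and $z=e'-e$. Then $r(t,e)=\alpha-b/L_i$.

The letter after the run differs from $i$. By (4), a quiet word of length $v$ has at least $cv-C$ letters different from $i$. Hence at least $cz$ of the $z$ added letters differ from $i$, with $c$ independent of $Q$ and $L$. For $z\le L_i$ this gives
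$$g(t,e')\le L_i\alpha+z\log(1/\lambda)-cz\log(L_i/z).$$
Choose $\theta$ so that the right side is at most $L_i\alpha-1$ whenever $1\le z\le\theta L_i$.

For $z>\theta L_i$, subadditivity gives $g(t,e')\le L_i\alpha+(2L_i/Q)\log(1/\lambda)+b$. Thus
$$r(t,e')\le\frac{\alpha+2\log(1/\lambda)/Q}{1+\theta},$$
which proves the claim for large $Q$ and $L$. ∎

We say that $G$ and $D$ are *$s$-accurate* if, on prefixes of length at most $s$:

- $|G-g|\le s^{-3}$;
- $D(u)\ge(1+\frac1{2s})D(u-1)$ for $u\ge2$;
- $D(u)/u$ varies by a factor of at most $1+\theta/8$.

A piece is *$s$-admissible* if it has length at most $s$, does not end inside a run, satisfies $G-b\ge1/s$, and maximizes $(G-b)/D$ among prefixes of length at most $s$. Here $G,D$ may be any $s$-accurate pair, and may change from piece to piece.

**Lemma 3** *For all large $s$ there is a set of words, called traps, with a common length at most $Cs$ and total probability at least $s^{-C}$ under independent letters of law $p$. A queue cannot be consumed past a trap if all pieces meeting the trap are $s$-admissible.*

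*Proof.* Fix a funnel for which the ball in Lemma 2(i) has radius greater than $C_0$. Place its end at position $0$, and let $x(t)$ be the centered walk, normalized by $x(0)=0$.

Put $u_j=4^jU$, with $U$ a large constant. Block $0$ consists of the positions at distance $0$ to $U$ before the funnel. Block $j\ge1$ consists of those at distance in $(u_{j-1},u_j]$. Use blocks up to the first $j$ with $u_j>s$. On block $j$, require that:

- $\|x\|\le3K\sqrt{u_j}$ throughout, and $\|x\|\le\sqrt{u_j}$ at its earliest position;
- the convex hull of the values of $x$ contains the ball of radius $\sqrt{u_j}$ around $0$.

After position $0$, require $V$ letters of the balanced word, followed by letters with $\|x(v)\|\le\beta\sqrt v$ for $V<v\le s$. Here $\beta$ is a small constant, and $V$ is then a large constant. By (4), this continuation is quiet.

Expose the blocks outward from $0$. By Donsker's theorem, each meets its requirements with conditional probability at least $c$. The same holds for dyadic blocks of the continuation, if we ask each to end with $\|x(v)\|\le\beta\sqrt v/2$. There are $O(\log s)$ blocks and a bounded number of prescribed letters, so the total probability is at least $s^{-C}$.

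We claim that an admissible piece starting at a position $t$ in one of the blocks cannot end at $v>0$. For every such pair, either (7) applies with earlier endpoints, or $g(t,v)\le C\beta^2<b$:

- Suppose $t$ is in block $j\ge1$. If $\|x(v)\|\le\sqrt{u_j}/2$, use the hull of block $j-1$. Otherwise $\sqrt{u_j}<2\beta\sqrt v$, and (4) gives $g(t,v)\le C\beta^2$.
- Suppose $t$ is in block $0$. If $v\le V$, use the hull of the funnel. Otherwise $\|x(t)\|\le3K\sqrt U\le\beta\sqrt v$, and again $g(t,v)\le C\beta^2$.

If $g(t,v)<b$, then $G-b<1/s$. If (7) applies, a shorter prefix loses at most $2s^{-3}$ in $G$, while its denominator is smaller by a factor of at least $1+1/(2s)$. Since $G-b\ge1/s$, that prefix has a strictly higher score. This proves the claim.

Pieces starting before the blocks are too short to reach the funnel. No piece ends inside a run, so some piece ends at a run boundary of the funnel. By Lemma 2(ii), later pieces remove one run each until position $0$ is reached. From there all prefixes of length at most $s$ have $G-b\le s^{-3}$, so none is admissible. ∎

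## B Proof of Theorem 1

By the relative Vapnik–Chervonenkis inequality [16], with probability at least $1-1/n$ the class counts of all boxes $A$ satisfy
$$|N_y(A)-nP(X\in A,Y=y)|\lesssim\sqrt{nP(A)\log n}+\log n.\tag{8}$$
We work on this event, with $n$ large.

Consider a node with $m\ge\sqrt n$ points whose cell has oscillation $\omega$. Its conditional frequencies are accurate to $n^{-1/5}$, and its plug-in information gains to $n^{-1/6}$. By (5) and (8), every split with smaller side $u$ has
$$G\lesssim u\omega^2+\log n.\tag{9}$$

### B.1 Upper bounds

Put $\epsilon_n=n^{-\kappa}$ in case (a), with $\kappa$ small. Put $\epsilon_n=C_1/\sqrt{\log n}$ in case (b), with $C_1$ large. Call a node *active* if $m\ge\sqrt n$ and $\omega\ge\epsilon_n$.

**Splits at active nodes.** By the definition of $\mathcal P_d(\lambda)$, the best score at an active node is at least $\lambda\omega^2/2$. The chosen split therefore satisfies
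$$\tfrac12\lambda\omega^2u\log(m/u)\le G-b\lesssim\min\{u,\ u\omega^2+\log n\}.\tag{10}$$

Fix a small constant $t_0$. If $u>t_0m$, call the split *balanced*. By (10), its true information gain is at least $c\omega^2$.

Otherwise call it *short*. For small $t_0$, (10) gives $\omega^2u\log(m/u)\lesssim\log n$. This implies $u\le\sqrt m$, and then
$$u\le C_2/\omega^2,\qquad\omega^2\lesssim1/\log n.$$
In particular, case (b) has no short splits at active nodes.

**Short splits remove few points.** In case (a), consider an active node with oscillation $\omega$ at which a short split is made. Follow the larger child while the splits remain short, the nodes remain active, and the oscillation remains at least $\omega/2$. Call this a *phase*. We show that it removes at most $2d\ell$ points, where $\ell=\lfloor n^{1/10}\rfloor$.

Let $s=\lceil4C_2/\omega^2\rceil$, so that $c\log n\le s\le n^{3\kappa}$. Let $p$ be the law of $Y$ on the bounding box of the first node. All its points satisfy $|\eta(X_i)-p|\le C/\sqrt s$.

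Condition on the attributes, and divide the first $\ell$ positions of each queue into blocks of trap length. Write $P_p$ for independent letters of law $p$, and $P_\eta$ for the actual conditional law of a block. By Cauchy–Schwarz,
$$P_p(\text{trap})^2\le P_\eta(\text{trap})\prod_i\sum_y\frac{p_y^2}{\eta_y(X_i)}\le P_\eta(\text{trap})(1+C/s)^{Cs}.$$
For small $\kappa$, each queue therefore contains at least $n^{1/20}$ disjoint traps among these positions, except with probability $\exp(-cn^{1/20})$. A union bound makes this hold, with probability $1-O(1/n)$, for all of the at most $n^{2d}$ bounding boxes and all values of $s$ satisfying the conditions above.

By (8) and the density bounds, the first $\ell$ points from a face lie in a slab of relative width $O(\ell/m)$. Two such slabs intersect in probability mass $O(\ell^2/(mn))$, hence in $O(\log n)$ points. So each queue has a trap containing none of the first $\ell$ points of any other queue.

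Until some face passes its chosen trap, these traps are unaffected by the other faces, and $|\hat p-p|\lesssim n^{-1/5}$. For small $\kappa$, (5) and (6) and the formula for $D$ show that the scores are $s$-accurate. By (10), the pieces of the phase are $s$-admissible. Lemma 3 shows that no face can be the first to pass its trap, which proves the bound $2d\ell$.

The oscillation can halve only $O(\log n)$ times at active nodes. Hence any sequence of consecutive short splits at active nodes removes at most $n^{1/9}$ points.

**A good pruning.** Choose $k=\lfloor c\log n\rfloor$ with $(t_0/2)^k\ge2n^{-1/2}$. Stop at inactive nodes, at the smaller children of short splits, and after $k$ balanced splits. Apart from those smaller children, all nodes reached have at least $\sqrt n$ points. The pruning has at most $n^{2/3}$ leaves. By (8), the smaller children of short splits have total probability at most $n^{-1/4}$.

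For a cell $A$, put
$$J(A)=P(A)\,I(X;Y\mid X\in A)\lesssim P(A)\,\omega(A)^2.$$
A split lowers the sum of $J$ by $P(A)$ times its true information gain. A balanced split therefore removes a fixed fraction of $J(A)$. Summing over the three kinds of leaves,
$$\sum_{\text{leaves}}J(A)\lesssim\epsilon_n^2+n^{-1/4}+(1-c)^k.$$
By Pinsker's inequality, the best labeling of these leaves has excess risk $O(\epsilon_n+n^{-c})$. Majority labeling has no larger training error, so (1) and (2) give the same bound for $\hat T$. ∎

### B.2 Lower bound

Let $b<b_K$ and let $X$ be uniform on $[0,1]$. Take
$$\eta_y(x)\propto\exp\big(a(x-\tfrac12)v_y\big),\qquad v=(1,-1,0,\dots,0),\qquad a=c_0/\sqrt{\log n}.$$
A prediction other than the Bayes label at $x$ has excess risk at least $ca|x-\frac12|$.

Follow the larger child from the root while $m\ge0.9n$. The frequencies in these nodes are uniform up to $o(1)$. Let $j$ attain $b_K$. Any $j$ labels have empirical entropy at most $\log j$, so the first $j$ points of a queue have $G\ge j\log(K/j)-o(1)$. Thus the best score is at least $c/\log n$, and the chosen piece satisfies
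$$\frac{cu\log(m/u)}{\log n}\le G\lesssim ua^2+\log n.$$
For small $c_0$ this forces $u\lesssim\log^2n$, and then $G\ge cu$. By (5), the majority class makes up a fraction at least $1/K+c$ of every piece.

If a pruning stops at one of these nodes, it predicts one class on an interval of length at least $0.8$. Its excess risk is then at least $ca$.

Otherwise it retains all the pieces, which contain at least $0.1n$ points. Its training accuracy on them is at least $1/K+c$, since further splitting cannot lower that accuracy. By (8), the Bayes classifier has accuracy $1/K+o(1)$ on the same points. The two classifiers therefore disagree on at least $cn$ sample points.

The leaf of a sample point contains its Voronoi interval. For a small constant $c'$, with probability tending to one, all but $cn/2$ of these intervals have length at least $c'/n$ and lie at distance at least $c'$ from $\frac12$. The excess risk is again at least a constant times $a$. ∎

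The same proof applies to estimators $H(N/|N|)+\beta(N)/|N|$ for which $\beta$ is nonnegative and bounded, converges as $\min_yN_y\to\infty$, and is less than $\log K$ on single observations. At the nodes considered, the numerator is at most $G+o(1)$, and removing one point scores at least $c/\log n$. This includes the two estimators mentioned in Section 4.

## C Proof of Theorem 2

### C.1 Inconsistency for $b<b_K^*$

**The distribution.** Divide $[0,1]^2$ into nine equal squares. Put mass $1/5$ on the central square and on each of its four edge neighbors, which we call *arms*. On each of the five squares, use a product of symmetric tent densities.

On the arms set $\eta=p$, where $p$ is close to uniform and $p_1$ is its unique largest entry. On the central square set
$$\eta(x)=p+\frac{\psi(x_1)\psi(x_2)}{2K}\,(1,-1,0,\dots,0),\qquad\psi(t)=\sin(6\pi t),$$
and set $\eta=p$ elsewhere. This distribution belongs to $\mathcal Q$.

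A constant prediction on the central square has positive excess risk. If a box contains that square, both sides of every split of the box have class distribution $p$. The four queues begin with disjoint sequences of independent letters of law $p$, one from each arm.

**A bound on piece length.** Fix $\gamma>0$ with $b+\gamma<b_K^*$. For an infinite word of law $p$, let
$$\tau=\min\{u:g(0,u)\ge b+\gamma\}.$$
We claim that $\mathbb E\tau^{1+c}\le C$, uniformly for $p$ near uniform.

If $b+\gamma<b_K$, then $\tau\le K$ by the argument in B.2. Otherwise $2(b+\gamma)<K-1$. By (4), $\|x(0,u)\|^2\le2(b+\gamma)u+C\sqrt u$ for $u\le\tau$. The process $\|x(0,u)\|^2-(K-1)u$ is a martingale. Optional stopping from time $T\ge1$ therefore gives $\mathbb E[\tau\mid\tau>T]\le CT$. So $I(T)=\mathbb E(\tau-T)^+$ satisfies
$$I(T)\le CT\,(I(T)-I(T+1)).$$
It follows that $I(T)\lesssim T^{-1/C}$, which proves the claim.

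Let $\sigma$ be the largest $u\ge\tau$ with
$$1+\|x(0,u)\|^2/u\ge c_1\sqrt{u/\tau},\tag{11}$$
where $c_1\le1$ is a small constant. Since $\|x(0,\tau)\|\lesssim\sqrt\tau$, the maximal Hoeffding inequality gives $P(\sigma>2^i\tau\mid\tau)\lesssim\exp(-c2^{i/2})$. Hence $\mathbb E\sigma^{1+c}\le C$ as well. Extend each arm by independent letters, and define $\tau_t,\sigma_t$ from each position $t$ of the arm. Then $\max_t\tau_t=o_P(n)$.

Follow the larger child until $n/10$ points have been removed. We show inductively that each piece is a prefix of an arm, of length at most $\sigma_t$.

With probability arbitrarily close to one, for a suitable constant $A$, all nodes whose cells contain the central square have $|\hat p-p|\le A/\sqrt n$. On the same event, for each fixed $\zeta>0$, their splits with both sides at least $\zeta n$ have $G=O(1)$. Both facts follow from the uniform $O_P(\sqrt n)$ bound on deviations of box counts. Take $\zeta=\min\{A^{-2},1/20\}$.

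Replacing $p$ by $\hat p$ lowers $g(N)$ by at most $C\|x(N)\|\,|\hat p-p|$. So the prefix of length $\tau_t$ has $G\ge b+\gamma/2$. Its score is at least $\gamma/(2D(\tau_t))$, which is much larger than $1/n$. The chosen piece thus has length $u<\zeta n$ and lies in an arm.

Suppose $u>\tau_t$, where $t$ is its starting position. Comparing the two prefixes and using (5) and (6) gives
$$1+\|x(t,t+u)\|^2/u\gtrsim G\gtrsim D(u)/D(\tau_t)\gtrsim\sqrt{u/\tau_t}.$$
This is (11), so $u\le\sigma_t$.

By the ergodic theorem, pieces longer than $k$ contain at most $(\epsilon_k+o(1))n$ points, where $\epsilon_k\to0$ uniformly in $p$. In particular, there are at least $cn$ pieces of length at most $k_0$, with $c,k_0$ independent of $p$.

**The risk of a pruning.** A pruning that stops on this path is constant on the central square, so it has positive excess risk. Consider one that retains all the pieces.

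For $p$ close enough to uniform, no piece of length at most $k_0$ has equal class counts, because its first letter would score higher. The pruning therefore classifies correctly at least $cn/K$ more of the removed points than a fraction $1/K$ of them. The Bayes label on the arms is $1$, and it is correct on a fraction $p_1+o(1)$. Choosing $p_1-1/K<c/(2K)$, we find $c'n$ removed points whose prediction differs from $1$. For large $k$, half of them lie in pieces of length at most $k$.

Consider such a point, say in the left arm. Within the arm, its leaf contains a rectangle centered at the point. The half-width is half the horizontal distance to its nearest neighbor in the queue. The half-height is half the least vertical distance to its $k$ predecessors and $k$ successors.

These rectangles are disjoint. For a random arm point, the probability that its rectangle has mass below $c''/n$ tends to zero with $c''$, uniformly in large $n$. The law of large numbers then shows that, for small $c''$, all but $c'n/4$ points have rectangles of mass at least $c''/n$. A set of probability bounded below is therefore misclassified, with margin $p_1-\max_{y>1}p_y$. ∎

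### C.2 Peeling an infinite random word

From now on $b\ge b_K^*$. In this subsection $p$ is fixed with positive entries, and letters are independent with law $p$.

**Lemma 4** *Let $\pi(j)$ be the probability that the first $V$ letters of the balanced word, followed by $j$ random letters, form a quiet word. For all large $V$, $\sum_j\pi(j)=\infty$.*

*Proof.* Put $k=K-1$, and let $S_j$ be the centered walk of the random letters. Define
$$\tau=\min\{j:\|S_j\|>\sqrt{k(j+V)}-C_3\},$$
where $C_3$ is large and exceeds the step size. By (4), Lemma 1 and $2b\ge k$, the word is quiet before time $\tau$. It suffices to show that $\mathbb E\tau=\infty$.

The martingale $M_j=k(j+V)-\|S_j\|^2$ is nonnegative up to and including time $\tau$. For $T\ge V$ we have $M_{T\wedge\tau}\le2kT$, so $\mathbb EM_{T\wedge\tau}^2\lesssim TV$. The conditional variance of an increment is at least $2\|S_j\|^2-C$. Therefore
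$$\mathbb E\sum_{j<T\wedge\tau}\|S_j\|^2\lesssim TV.$$

Each block of $T^{0.96}$ steps contributes at least $cT^{1.92}$ to $\sum\|S_j\|^2$ with probability at least $c$, whatever its starting point. So $\sum_{j<T}\|S_j\|^2<T^{1.9}$ has probability at most $\exp(-cT^{0.04})$. Markov's inequality now gives $P(\tau>T)\lesssim VT^{-0.9}$, and hence $\mathbb E\sqrt\tau\lesssim V^{5/9}$.

If $\mathbb E\tau$ were finite, Wald's identity would give
$$kV=\mathbb EM_\tau\le2C_3\,\mathbb E\sqrt{k(\tau+V)}\lesssim V^{5/9}.$$
This fails for large $V$. ∎

A *rule* is a strict total order on nonzero count vectors that refines the order given by $r$. A *trajectory* is an infinite sequence $t_0<t_1<\cdots$ in which $N(t_i,t_{i+1})$ is best under the rule among all $N(t_i,e)$, $e>t_i$.

**Lemma 5** *Almost surely, every trajectory of every rule has density zero.*

*Proof.* Fix a rule. Let $\mathcal S_F$ be the set of positions visited from $0$ when only endpoints up to $F$ are allowed. It contains $F$ and depends only on the first $F$ letters. The *value* of $t\in\mathcal S_F\setminus\{F\}$ is $r(t,t')$, where $t'$ is its successor.

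To obtain $\mathcal S_{F+1}$, find the first member that prefers $F+1$ to its successor, taking $F$ if there is none. We say that this member *fires*. All later members are deleted and $F+1$ is appended. Values of surviving members never decrease.

We show that $\mathbb E|\mathcal S_R|\le4\epsilon R$ for every $\epsilon>0$ and all large $R$, uniformly over rules.

Let $B$ be a large constant, fixed below. Call $v$ *narrow at $F$* if there are $t\in\mathcal S_F\setminus\{F\}$, with value $\rho_t$, and a vector $z$ in the ball of radius $B\sqrt v$, such that
$$r\big(N(t,F)+vp+z\big)\ge\rho_t.$$

*Step 1: many narrow times make deletion likely.* Suppose $v$ is large and narrow at $F$. The function $g$ is strictly convex on vectors of a fixed total. So the inequality is strict on an open half-space whose boundary passes through $z$. There is thus a unit vector $\xi$, determined by the first $F$ letters, such that $F$ is deleted by time $F+v$ whenever $\langle x(F,F+v),\xi\rangle>B\sqrt v$.

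Take windows $[U_i,U_i']$, $1\le i\le k$, with $U_1$ large and $U_{i+1}=(U_i')^2$. Suppose each contains a narrow time $v_i$, and put $v_0=0$. The displacement up to $v_{i-1}$ is at most $C\sqrt{v_i}$. The increments between successive $v_i$ are independent, and by the central limit theorem each forces deletion with probability at least $c=c(B)>0$. Choose $k$ with $(1-c)^k\le\epsilon$. Then such a position $F\le R-U_k'$ belongs to $\mathcal S_R$ with conditional probability at most $\epsilon$.

*Step 2: few positions lack a narrow time.* Given a large $U$, call $F$ *wide* if no $v\in[U,U']$ is narrow at $F$. We show that $U'$ can be chosen to make the expected fraction of wide positions arbitrarily small.

Prescribe the following word $W$ after $F$:

- $A=\lfloor L^2/C_4\rfloor$ letters of the balanced word;
- the funnel of scale $L$, whose end we call $F^*$;
- $V$ letters of the balanced word.

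Here $C_4$ is a large constant. We choose $L$ so large that $A$ exceeds both $U$ and the funnel length, and then choose $V$ large.

For $F+|W|\le T\le F+U'$, let $E_{F,T}$ be the event that $F$ is wide, $W$ follows $F$, and the word from $F^*$ to $T$ is quiet. On this event, $\|x(F,F+v)\|\le B\sqrt v$ for $U\le v\le T-F$, provided $B$ is large in terms of $C_4,p,b$ alone.

We check that no member before $F^*$ fires during $(F^*,T]$, and that those lying in $[T-U',F^*)$ have positive value.

- Members $t<F$ do not fire, because $F$ is wide. If $F-t\le U'$, apply wideness with $v=U'$ and $z$ of norm $B\sqrt{U'}$ pointing along $x(t,F)$. This vector has $g\ge cB^2>b$, so the value of $t$ is positive.
- For $t\in[F,F+A]$, the prefix ending with the first run has $g\ge cC_4>b+1$. So its value is at least $1/(2A)$. By Lemma 2(i) and (7), it does not fire during the $V$ balanced letters after $F^*$. Later endpoints have $r(t,e)\le g(t,F^*)/V<1/(2A)$, by subadditivity.
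- Members within the funnel are starts of runs, and Lemma 2(ii) applies.

Thus $F^*$ is the first member of $\mathcal S_T\cap[T-U',T)$ with nonpositive value. For fixed $T$, the events $E_{F,T}$ are therefore disjoint. Summing their probabilities over $F\le R$ and over $T$ gives
$$\mathbb E\,\#\{F\le R\text{ wide}\}\cdot P(W)\sum_{j\le U'-|W|}\pi(j)\le R+U'+1.$$
By Lemma 4, we can choose $U'$ so that the expected number of wide positions is at most $2\epsilon R/k$ for large $R$. Choosing the $k$ windows successively in this way and applying Step 1 gives $\mathbb E|\mathcal S_R|\le4\epsilon R$.

*Step 3: all rules at once.* Let $n_t$ be $|\mathcal S_R|$ for the word shifted by $t$. A trajectory through $t$ has at most $n_t$ members in $[t,t+R]$. Only finitely many restrictions of rules affect $n_t$. For each of them, the ergodic theorem shows that positions with $n_t>\sqrt\epsilon R$ have density at most $4\sqrt\epsilon$.

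A trajectory has at most $\sqrt\epsilon R$ other members in any block of length $R$, as one sees by considering the first of them. Its upper density is therefore at most $5\sqrt\epsilon$. Let $\epsilon\to0$. ∎

Almost every word also has the following three properties.

- **(T1)** Some prefix has $r>0$. This follows from the law of the iterated logarithm.
- **(T2)** The word cannot be divided into successive $r$-maximizing pieces with $\inf r>0$.
- **(T3)** For a given nonzero linear form $\Lambda$ on $\{\sum x_y=0\}$ and every $C$, the positions with $|\Lambda(x(0,t))|\le C$ have density zero.

For (T2), fix $\rho>0$. A given window is a trap with probability at least $s^{-C}$. It meets an interval longer than $s$ with $r\ge\rho$ with probability at most $Ce^{-cs}$. For large $s$, there is thus almost surely a trap meeting no such interval. Apply Lemma 3 with $G=g$ and $D(u)=u$.

For (T3), the expected number of such positions up to $T$ is $O(\sqrt T)$. Apply the Borel–Cantelli lemma along dyadic $T$.

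### C.3 The tree has few large nodes

**Lemma 6** *For every distribution in $\mathcal Q$ and every $\delta>0$, the number of nodes with at least $\delta n$ points is $o_P(n)$.*

*Proof.* **Properties of the sample.** Let $f$ be the density of $X$, and use the bounding box of each node. Call a face *$\zeta$-heavy* if the line integral of $f$ over it is at least $\zeta$. Let $q$ be the class distribution on that face, and put $\ell=\lfloor\sqrt n\rfloor$.

For fixed $\zeta$, the following hold with probability tending to one, uniformly over $\zeta$-heavy faces of boxes with at least $\delta n$ points:

- **(P1)** each fixed word $w$ has frequency $\prod_iq_{w_i}+o(1)$ among the first $\ell$ positions of the queue;
- **(P2)** only $o(\ell)$ of these points are among the first $\ell$ points from another face.

To prove this, condition on the at most four points that determine the box. The first $\ell$ points lie within distance $o(1)$ of the face. Given their distances, their labels and transverse coordinates are independent. By continuity, their laws are within $o(1)$ of the law on the face. Bounded differences gives (P1).

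For (P2), a perpendicular slab of probability $o(1)$ meets the face in line mass $o(1)$, by uniform continuity. Apply the uniform law of large numbers for intervals to the transverse coordinates. For any fixed tolerance, both failure probabilities are exponentially small in $\ell$. This permits a union bound over $n^4$ boxes.

Suppose the lemma fails. Then there is a sequence of samples satisfying these properties, and the uniform law of large numbers for boxes, with at least $cn$ nodes of size at least $\delta n$. These nodes lie on at most $1/\delta$ paths, so one path contains $c\delta n$ of them. Call its splits *steps*. At each step, one face moves and removes the child that leaves the path. These pieces are disjoint, so their average size is bounded.

**A stationary limit.** At each step record the moving face, the piece size, $\hat p$ and the four queues. For all distinct nonzero count vectors $N,N'$, also record
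$$Z_{N,N'}=m\log m\,\big(\text{score}(N)-\text{score}(N')\big),$$
where $\text{score}(N)$ is (3) for a piece with counts $N$ at the current node.

Allow infinite sizes and values, which makes the state space compact. Start from a uniformly chosen step, and take a subsequential weak limit of the sequence of records. The limit is stationary. Its piece sizes have finite mean, and its class distribution $p$ is positive and constant in time. By (5) and (6), each piece maximizes $r$ over all prefixes of all four queues.

We claim that, in the limit, a step leaves the other three queues unchanged. We also claim that the moving queue has every property that holds almost surely for independent letters of law $p$.

First, at most $(8\zeta+o(1))n$ steps move a face that is not $\zeta$-heavy. For left faces, divide the square into columns of width $w$, so narrow that $f$ varies horizontally by at most $\zeta$ within each. After the first such step in a column, every later left step in that column removes a point of one fixed box of mass at most $2\zeta w$. Sum over columns and over the four directions.

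Next, divide the steps into consecutive groups, ending a group as soon as it has removed more than $\ell/2$ points. There are $O(n/\ell)$ groups, so we may ignore the last step of each. For each group and direction, use as reference the first step at which that face moves while $\zeta$-heavy.

The reference step has score $O(1/\log n)$. So every split of its node has $G=o(n)$. Applying this to slabs of small fixed width gives $q=\hat p+o(1)$.

The subsequent moves of that face within the group start at distinct positions among the first $\ell/2+1$ of the reference queue. Fix $R$. By (P2), at all but $o(\ell)$ of these positions, the next $R$ points are consecutive in the reference queue and avoid the first $R$ points of the other current queues. Since piece sizes are tight, this proves the first claim.

By (P1), the number of these moves whose queue begins with $w$ is at most $\ell(\prod_iq_{w_i}+o(1))$. Sum over the references and pass to the limit. Apart from mass $O(\zeta)$, the joint law of $p$ and the moving queue is bounded by $\nu(dp)\,p^{\otimes\mathbb N}$ for a finite measure $\nu$. Letting $\zeta\to0$ proves the second claim.

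**Only one face moves.** The *level* of a queue is the supremum of $r$ over its prefixes. A step changes only a queue of highest level. The second highest level therefore cannot increase, and by stationarity it is constant.

If the moving face ever changes, (T1) for the new moving queue shows that this constant is positive. All pieces then have $r$ bounded below by a positive number. Some face moves infinitely often, contradicting (T2). So a single face moves forever, and its pieces end at positions $t_1<t_2<\cdots$. These have positive density, because piece sizes have finite mean.

**Ties are resolved by a fixed rule.** If $r(N)\ne r(N')$, then $Z_{N,N'}$ is infinite with the corresponding sign. Suppose $r(N)=r(N')$ and $N\ne N'$. Since $b>0$, we have $N/|N|\ne N'/|N'|$.

Removing a bounded piece with centered counts $x$ changes $\hat p$ by $-x/m+o(1/m)$. Differentiating (3) shows that, in the limit, it changes $Z_{N,N'}$ by
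$$\Lambda(x)=\sum_y\Big(\frac{N_y}{|N|}-\frac{N_y'}{|N'|}\Big)\frac{x_y}{p_y}.$$
This form is nonzero on $\{\sum x_y=0\}$.

If $Z_{N,N'}$ were finite, the ergodic theorem would place it in some bounded interval at a positive density of steps. Then $\Lambda(x(0,t_i))$ would be bounded on a set of positions of positive density, contradicting (T3). So every $Z_{N,N'}$ is infinite, and its sign does not change with time.

These signs define a rule, and $(t_i)$ is a trajectory of that rule with positive density. This contradicts Lemma 5. ∎

### C.4 Consistency for $b\ge b_K^*$

Fix $\epsilon>0$. Choose a classifier $\phi$ that is constant on the squares of an $M\times M$ grid and has $R(\phi)\le R^*+\epsilon$.

First stop at the earliest nodes with fewer than $\delta n$ points. By Lemma 6 there are $o_P(n)$ of them. Call such a node *flat* if $\phi$ depends on at most one coordinate in its cell.

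For small $\delta$, flat nodes contain all but $(2\epsilon+o_P(1))n$ points. To see this, choose $w$ so that points within distance $w$ of a grid line have probability at most $\epsilon$. The set $\{f<\epsilon\}$ also has probability at most $\epsilon$. By uniform continuity, a box that meets $\{f\ge\epsilon\}$ and has both sides at least $w$ has probability bounded below. For small $\delta$, the cell of any point outside the two exceptional sets therefore has a side shorter than $w$. That side crosses no grid line, so the node is flat.

Within each flat node, keep descending while the current node has at least $k$ points and has some split with $G\ge\gamma m$. Here $\gamma$ is small and $k$ is then large. Every split retained in this second stage has score at least $\gamma$, so $G\ge\gamma\,m\,h(u/m)$.

The values of $G$ sum to at most $n\log K$. For a resulting leaf $v$, let $m_v$ be its size and $\bar m_v$ the size of its flat ancestor. Telescoping gives
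$$\sum_vm_v\log(\bar m_v/m_v)\le\frac{n\log K}\gamma.$$
For every fixed $\Gamma>1$, the number of these leaves is therefore at most
$$\Gamma\cdot o_P(n)+\frac{n\log K}{\gamma\log\Gamma}.$$
So the whole pruning $T$ has $o_P(n)$ leaves, and its leaves of size less than $k$ contain $o_P(n)$ points.

In every other leaf below a flat node, all splits have $G<\gamma m$. By Pinsker's inequality, the class counts in each of the $M$ grid strips differ from proportional counts by $O(\sqrt\gamma\,m)$. Since $\phi$ is constant on each strip, majority vote makes at most $CM\sqrt\gamma\,m$ more training errors than $\phi$. For small $\gamma$,
$$R_n(T)\le R_n(\phi)+3\epsilon+o_P(1)\le R^*+4\epsilon+o_P(1).$$
By (1) and (2), $R(\hat T)\le R_n(T)+A_0(|T|/n)^{1/3}$ with probability tending to one. Since $\epsilon$ is arbitrary, $R(\hat T)\to R^*$ in probability. ∎
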